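# Learning Finite Automata for Model Checking Infinite-State Probabilistic Systems

Claude

*Autonomous unpublished manuscript*

Abstract—**Mao et al. proved that a learned finite automaton gives asymptotically correct probabilities to all LTL properties when the observed system is a finite deterministic labeled Markov chain. We show that neither finiteness nor determinism is needed. The data are independent runs with a fixed first symbol, cut at unbounded lengths that are independent of the runs. Our algorithm outputs finite deterministic chains, in polynomial time for a fixed alphabet. Almost surely, their probabilities converge to the true ones for all ω-regular properties whenever the source is asymptotically mean stationary. This includes all finite hidden Markov models and all stationary processes. The same holds for non-terminating probabilistic pushdown automata, and for countable Markov chains that almost surely reach a recurrent state whose return time has a finite logarithmic moment. Finite deterministic sources are still identified. We also prove that no learner that is consistent for finite deterministic chains is consistent for all recurrent chains, that no convergence rate holds for all the sources above, and we characterize the classes of sources that can be learned.**

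## I. Introduction

Model checking needs a model, and for a black-box component there may be only execution logs. One can learn a finite model from the logs and verify it in place of the system. The system itself, however, may contain hidden variables, queues or a call stack. Then no finite deterministic model is exact, and it is unclear what a learned model says about unbounded properties such as "every request is eventually answered".

Mao, Chen, Jaeger, Nielsen, Larsen and Nielsen [1], building on [3], [4], [5], treated the case in which an exact model exists. For a finite deterministic labeled Markov chain, their algorithm AALERGIA almost surely finds the structure of the bisimulation quotient, and all LTL probabilities converge [1, Theorems 1 and 2]. For non-deterministic finite chains they state convergence for bounded properties only [1, Theorem 3].

Later work extends this approach to deterministic reactive and timed models [2] and to finite-memory models of stationary behavior [6]. Other guarantees for unbounded properties come from statistical model checking [7], frequency estimation [8] and monitoring [9]. These three works give quantitative confidence statements, but concern finite chains with observable states. We observe only labels, and the source need not be a Markov chain.

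Our method is to close each long observation into a lasso at a repeated factor, without reference to any property. A state-merging model is returned only when it agrees with these lassos. Random lassos were used by Grosu and Smolka [11] in a known state graph, where a repeated state closes the loop. Here no state need ever repeat.

The main contribution is Theorem 1. It gives one algorithm that retains the structure identification of [1] and extends the convergence theorem to all ω-regular properties of three broad families of infinite-state sources. Theorems 2 and 3 determine how far such a result can go. As in [1], the guarantees are asymptotic. They concern a new algorithm, not AALERGIA itself.

Section III presents the algorithm, Section IV its convergence, and Section V the limits of learning. Appendix A discusses earlier arguments, and Appendix B contains the proofs.

## II. Preliminaries

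### A. Strings

Fix a finite alphabet $\Sigma$ and a start symbol $\sigma_0\in\Sigma$. Positions are numbered from 0, and $x[i,j)=x_i\cdots x_{j-1}$. A string $u$ *occurs at* $t$ in $x$ if $x[t,t+|u|)=u$; it is then a *factor* of $x$. An infinite string is *recurrent* if each factor occurs infinitely often. Finite strings are ordered by length and then lexicographically.

For $s<t$ define the lasso $x\langle s,t\rangle=x[0,s)\,x[s,t)^\omega$. If the same string of length $\ell$ occurs at $s$ and $t$, induction on positions shows that this lasso agrees with $x$ on the first $t+\ell$ symbols. It has period $t-s$ from position $s$ on, so

$$x\langle s+i,t+i\rangle=x\langle s,t\rangle\qquad(0\le i\le\ell).\tag{1}$$

### B. System Models

A *source* is a Borel probability measure $\mu$ on $\Sigma^\omega$ whose first symbol is almost surely (a.s.) $\sigma_0$. Any process becomes a source by prepending $\sigma_0$. We write $\mu(w)$ for $\mu(w\Sigma^\omega)$. Sources carry the metrizable topology in which $\mu_n\to\mu$ means $\mu_n(w)\to\mu(w)$ for all $w$.

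A *labeled Markov chain* (LMC) $M$ has finitely or countably many states, each labeled by a symbol. Its label sequence has law $P_M$. It is *deterministic* if it has one start state and distinct successors of any state have distinct labels. A *DLMC* is a **finite** deterministic LMC, and $|M|$ is its number of states. Its *structure* is its labeled transition graph with the start state. The quotient $M/{\sim}$ keeps the reachable states and identifies those from which the label sequences have equal laws.

Let $\theta$ be the left shift. A source is *asymptotically mean stationary* (AMS) if

$$\bar\mu(E)=\lim_n\frac1n\sum_{i<n}\mu(\theta^{-i}E)$$

exists for every Borel set $E$. Then $\bar\mu$ is a stationary probability measure. The AMS sources are exactly those for which the time averages of every bounded measurable function converge a.s. [15]. Any stationary process preceded by $\sigma_0$ is AMS.

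A *probabilistic pushdown automaton* (pPDA) [16] has finitely many control states and stack symbols. A *head* is a pair of a control state and a top stack symbol. Each head has a label and a distribution over moves. A move sets the control state and replaces the top symbol by at most two symbols. The stack initially has one symbol, and we observe the labels of successive heads. The pPDA is *non-terminating* if its stack a.s. never empties. A program that halts can be modeled by idling on a bottom marker.

### C. Linear-Time Properties

An *automaton* $D$ is a complete deterministic finite transition system over $\Sigma$ with an initial state. Let $\mathrm{Inf}_D(x)$ be the set of states it visits infinitely often on $x$. The *ω-regular properties* are the sets $\{x:\mathrm{Inf}_D(x)\in\mathcal F\}$. They are closed under Boolean operations and include all LTL properties. Each nonempty one contains an ultimately periodic string [20], [21].

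Define the pseudometrics

$$d_k(\mu,\nu)=\max_{D,F}\big|\mu(\mathrm{Inf}_D=F)-\nu(\mathrm{Inf}_D=F)\big|,$$

where $D$ has at most $k$ states and $F$ is a set of its states. A chain used as an argument stands for its law. The $d_k$ are nondecreasing in $k$. Convergence in every $d_k$ is equivalent to convergence for every ω-regular property.

## III. Learning

Let $X_1,X_2,\ldots$ be independent with law $\mu$. Let $(L_i)$ be an a.s. unbounded sequence of positive integers, independent of $(X_i)$, whose law does not depend on $\mu$. Independent lengths with a common geometric distribution are one example. The sample $S[n]$ consists of $S_i=X_i[0,L_i)$ for $i\le n$. A *learner* maps samples to DLMCs.

Our learner, LALERGIA, builds a lasso model and a merged model and selects one. Its parameter is a *gauge*: a nondecreasing unbounded map $\psi$ of the positive integers to themselves with $\psi(2t)\le\psi(t)+1$. The default gauge is the number of binary digits of $t$. Every gauge satisfies

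$$\psi(t+t')\le\psi(t)+\psi(t'),\qquad\psi(it)\le\psi(t)+\lceil\log_2i\rceil.\tag{2}$$

In particular $\psi(t)=O(\log t)$.

**The lasso model.** For a finite string $S$, call $\ell\le|S|$ *admissible* if $s=\psi(\ell)<\ell$ and $S[s,\ell)$ occurs again in $S$ at some $t>s$. Take the largest admissible $\ell$ and the least such $t$, and put $\mathrm{Lasso}(S)=S\langle s,t\rangle$. If no $\ell$ is admissible, put $\mathrm{Lasso}(S)=S^\omega$.

Let $m=m(n)$ be the largest number such that at least $m$ observations have length at least $m$. Truncate the first $m$ of these to length $m$ and apply Lasso to each. The model $B^n$ generates the empirical distribution of these $m$ lassos.

This distribution is that of a DLMC with at most $4m^2$ states. Two periodic sequences with periods $p,p'$ that agree on their first $p+p'$ symbols are equal [22]. Our lassos have preperiod and period at most $m$, so distinct ones differ within $3m$ symbols. Take their prefix tree to that depth, with conditional frequencies as transition probabilities, and attach the appropriate cycle to each leaf. In the same way, any source supported on finitely many ultimately periodic strings is generated by a DLMC.

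**The merged model.** Let $f(w)$ count the observations with prefix $w$, and let $N_k$ count those of length at least $k$. For nonempty $w$ with $N_{|w|}\ge1$ put

$$\hat\mu(w)=\frac{f(w)}{N_{|w|}},\qquad\varepsilon(w)=\sqrt{\frac{|w|\,|\Sigma|+\lceil\log_2N_{|w|}\rceil}{N_{|w|}}}.$$

Observed prefixes $u,v$ are *compatible* if they end in the same symbol and

$$|\hat\mu(uw)\hat\mu(v)-\hat\mu(vw)\hat\mu(u)|\le4\max\{\varepsilon(u),\varepsilon(v),\varepsilon(uw),\varepsilon(vw)\}\tag{3}$$

for every $w$ for which the terms are defined. Algorithm 1 is the state-merging scheme of [1], [3] with this test. The test uses no termination probabilities, so it needs no model of the lengths.

**Algorithm 1** *Merge*

1. RED $\leftarrow\{\sigma_0\}$ and BLUE $\leftarrow\{\sigma_0\sigma:f(\sigma_0\sigma)>0\}$.
2. While BLUE is nonempty, remove its least element $v$.
   - If some $u\in$ RED is compatible with $v$, let $\rho(v)$ be the least such $u$.
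   - Otherwise set $\rho(v)=v$, add $v$ to RED, and add each $v\sigma$ with $f(v\sigma)>0$ to BLUE.
3. Return the DLMC with states RED, labeled by their last symbols, and start state $\sigma_0$. If $f(u\sigma)>0$, state $u$ moves to $\rho(u\sigma)$ with probability $f(u\sigma)/\sum_{\sigma'}f(u\sigma')$. A state with no observed continuation gets a self-loop.

**Algorithm 2** LALERGIA

1. Compute the lasso model $B^n$.
2. $H^n\leftarrow\mathit{Merge}(S[n])$ and $k_n\leftarrow\min\{|H^n|,\lceil\sqrt{\log_2(n+1)}\rceil\}$.
3. Return $A^n=H^n$ if $d_{k_n}(H^n,B^n)\le1/k_n$, and $A^n=B^n$ otherwise.

## IV. Convergence Analysis

A learner with outputs $A^n$ is *consistent for* $\mu$ if

$$P\Big(\lim_nP_{A^n}(\varphi)=\mu(\varphi)\text{ for every ω-regular }\varphi\Big)=1.$$

It *identifies* a DLMC $M$ if, on data from $P_M$, a.s. $A^n$ has the structure of $M/{\sim}$ for all large $n$, up to isomorphism, and its transition probabilities converge to those of $M/{\sim}$.

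We first analyze the lasso model and then the selection step. The starting point is combinatorial.

*Lemma 1:* Let $x=vy$ with $y$ recurrent, and let $D$ be an automaton. There is a nonempty prefix $u$ of $y$ such that $\mathrm{Inf}_D(x\langle s,t\rangle)=\mathrm{Inf}_D(x)$ whenever $|v|\le s<t$ and $u$ occurs in $x$ at $s$ and $t$.

The learner knows neither $v$ nor $u$. Its repeated factor must therefore start late and still be long enough to contain $u$. Call $x$ *steady* if it has a recurrent suffix and, for each nonempty string occurring infinitely often in $x$, the successive positions $t_1<t_2<\cdots$ of that string satisfy

$$\psi(t_{i+1})/t_i\to0.\tag{4}$$

For the default gauge, this says that waiting times are subexponential in the elapsed time. A source is *steady* if it a.s. generates a steady string.

*Lemma 2:* The lasso models $B^n$ are consistent for every steady source.

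*Lemma 3:* The following sources are steady:

- (a) every AMS source;
- (b) every source generated by a finite or countable LMC that a.s. visits some recurrent state $q$ whose return time $T_q$ has $E\,\psi(T_q)<\infty$;
- (c) every source generated by a non-terminating pPDA.

Case (b) includes all finite LMCs and all irreducible positive recurrent ones, deterministic or not. In case (c) the stack may grow without bound, and procedure calls may have infinite expected duration.

*Lemma 4:* Let $\mu$ be any source, and let $B^n$ be the outputs of any learner that is consistent for $\mu$. Then steps 2 and 3 of Algorithm 2 yield a learner that is consistent for $\mu$. If $\mu=P_M$ for a DLMC $M$, this learner identifies $M$.

These lemmas give the main result.

**Theorem 1:** For every gauge $\psi$:

1. LALERGIA is consistent for every steady source, and in particular for all sources in Lemma 3(a)–(c).
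2. It identifies every DLMC with start label $\sigma_0$.
3. If $\psi(t)$ is computable in time polynomial in $t$, then for fixed $\Sigma$ it runs in time polynomial in the total length of the sample.

The algorithm is not told which kind of source it observes. It needs no bound on the number of states, the transition probabilities or the mixing time.

Convergence is not uniform in $\varphi$. The supremum of the error over all LTL formulas is the total variation distance, which is 1 even for two coins with slightly different biases [10].

## V. Limits of Learning

Any moment condition fixed in advance can serve in Lemma 3(b). Given a nondecreasing unbounded $\chi\ge0$, choose positive integers $a_j$ with $a_{j+1}\ge2a_j$ and $\chi(a_j)\ge j$. Then $\psi(t)=1+|\{j:a_j\le t\}|$ is a gauge with $\psi\le1+\chi$. The next theorem shows that no learner can drop the moment condition altogether, and that no convergence rate can be added to Theorem 1.

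**Theorem 2:** Let $\Sigma$ contain distinct symbols $a$ and $b=\sigma_0$. Consider any learner, computable or not.

1. Suppose $P_{A^n}(\Box\Diamond b)$ converges in probability to the true value for every DLMC source. Then there is an irreducible, null recurrent, deterministic LMC that satisfies $\Box\Diamond b$ a.s., but for which $E\,P_{A^n}(\Box\Diamond b)<1/2$ for infinitely many $n$.
2. For every positive sequence $r_n\to0$ there is an AMS source $\mu$ with $E\,|P_{A^n}(\bigcirc\Diamond b)-\mu(\bigcirc\Diamond b)|>r_n$ for infinitely many $n$.

If computability is not required, the learnable classes have an exact description. It adapts the classical criteria for consistent estimation and testing [18], [19]. The addition is that the estimates can be realized in one DLMC, with structure identification.

**Theorem 3:** For a class $\mathcal C$ of sources, the following are equivalent.

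1. Some learner is consistent for every source in $\mathcal C$.
2. For each ω-regular $\varphi$, the map $\mu\mapsto\mu(\varphi)$ on $\mathcal C$ is a pointwise limit of continuous functions on $\mathcal C$.
3. Some learner is consistent for every source in $\mathcal C$ and identifies every DLMC $M$ with $P_M\in\mathcal C$.

## VI. Conclusion

Finite deterministic models can predict unbounded linear-time properties in the limit even when no such model is exact. The existence of long-run averages suffices, and so does generation by a non-terminating pPDA. When an exact DLMC exists, the same algorithm finds its minimal structure. We have run no experiments, and the lasso model may need very long observations. Useful sample sizes for particular infinite-state families remain to be determined.

## Appendix A: Earlier Consistency Arguments

The proof in [1] has two steps. First, finitely many statistical tests eventually give correct answers, by a confidence bound of Angluin [5], and this fixes the learned graph. Second, LTL probabilities are continuous in the transition probabilities of a fixed graph. Lemma 6 below follows this argument.

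For other sources the graph does not stabilize, and convergence of prefix probabilities is not enough. A loop that exits to an error state with probability $1/n$ converges on all prefixes to a loop without exit, yet it reaches the error a.s. for every $n$.

Lemma 1 replaces the continuity step. Its difficulty is that an automaton can count modulo an integer, so its states at the two ends of the loop may differ however long the repeated factor is. The proof uses images of minimal size and a finite permutation group. These are established tools. The closest precedents known to us are the study of automata on almost periodic sequences [12], [13], and the fact that recurrence lifts to compact group extensions [14].

For pPDAs we use the decomposition of runs at stack minima from [16]. The polynomial tail bound (5) is due to [17]; we include a short derivation for arbitrary real probabilities.

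## Appendix B: Proofs

*Proof of Lemma 1:* Starting $D$ in the state reached after $v$, we may assume $x=y$. Let $Q$ be its state set and $q_0$ its initial state. Write $q\cdot w$ for the state reached from $q$ on $w$. Permutations are composed from left to right.

The size of $Q\cdot y[0,j)$ is nonincreasing in $j$. Fix $j\ge1$ at which it is minimal, and put $I=Q\cdot y[0,j)$. For $\ell\ge j$ let $O_\ell$ be the infinite set of positions at which $y[0,\ell)$ occurs. For $t\in O_j$,

$$I\cdot y[j,t+j)=Q\cdot y[0,t+j)=(Q\cdot y[0,t))\cdot y[0,j)\subseteq I.$$

By minimality, equality holds. So $y[j,t+j)$ acts on $I$ as a permutation $g_t$. The finite nonempty sets $\{g_t:t\in O_\ell\}$ decrease with $\ell$. They therefore equal a fixed set $G$ for all $\ell\ge\ell_0$, for some $\ell_0\ge j$.

*Claim 1: $G$ is a group.* Let $g,g'\in G$. Choose $t'\in O_{\ell_0}$ with $g_{t'}=g'$, and then $t\in O_{t'+\ell_0}$ with $g_t=g$. Then $t+t'\in O_{\ell_0}$ and $y[t+j,t+t'+j)=y[j,t'+j)$. Hence $gg'=g_{t+t'}\in G$. A nonempty finite set of permutations closed under composition is a group.

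Let $R$ be the $G$-orbit of $q_0\cdot y[0,j)$. For $q\in R$ put $V(q)=\{q\cdot y[j,i):i\ge j\}$.

*Claim 2: $V(q)$ is the same set $V$ for all $q\in R$.* Given $q,q'\in R$ and $i\ge j$, choose $t\in O_{\max(i,\ell_0)}$ with $qg_t=q'$. Then $q'\cdot y[j,i)=q\cdot y[j,t+i)\in V(q)$. Thus $V(q')\subseteq V(q)$, and symmetry gives equality.

Choose $\ell\ge\ell_0$ so large that reading $y[j,\ell)$ from any $q\in R$ visits all of $V$. Put $u=y[0,\ell)$.

The run on $y$ stays in $V$ from time $j$ on. For every $t\in O_\ell$ it is in $R$ at time $t+j$ and next reads $y[j,\ell)$. Hence $\mathrm{Inf}_D(y)=V$.

Now let $s<t$ lie in $O_\ell$, and put $z=y[s+j,t+j)$. By (1), $y\langle s,t\rangle=y[0,s+j)z^\omega$. This lasso agrees with $y$ on $t+\ell$ symbols, so $z^\omega$ begins with $y[j,\ell)$. The string $z$ acts on $I$ as $g_s^{-1}g_t\in G$. Each copy of $z$ is therefore entered in a state $q\in R$, and all of $V$ is visited after each entry. Conversely, $q=q'\cdot y[j,s+j)$ with $q'=qg_s^{-1}\in R$, so reading $z$ from $q$ visits only states of $V(q')=V$. Thus $\mathrm{Inf}_D(y\langle s,t\rangle)=V$. ∎

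*Proof of Lemma 2:* Fix $D$ and a steady string $x=vy$ with $y$ recurrent. Take $u$ from Lemma 1, and let $t_1<t_2<\cdots$ be its positions in $x$.

For large $\ell$ put $s=\psi(\ell)\ge|v|$ and choose $i$ with $t_i<s\le t_{i+1}$. This $i$ tends to infinity with $\ell$. By (2) and (4), for large $\ell$,

$$\psi(t_{i+1}+|u|)\le\psi(t_{i+1})+\psi(|u|)<t_i<\psi(\ell).$$

So $t_{i+1}+|u|<\ell$, and $x[s,\ell)$ contains $u$.

Since $y$ is recurrent, each $\ell$ with $|v|\le\psi(\ell)<\ell$ is admissible for $x[0,m)$ once $m$ is large. The largest admissible $\ell$ thus tends to infinity with $m$. For large $m$, the repeated factor chosen by Lasso therefore contains $u$, at some offset $r$. Then $u$ occurs at $s+r$ and $t+r$, and $x\langle s,t\rangle=x\langle s+r,t+r\rangle$ by (1). Lemma 1 gives

$$\mathrm{Inf}_D(\mathrm{Lasso}(x[0,m)))=\mathrm{Inf}_D(x)\quad\text{for all large }m.$$

Fix $F$ and let $p_m=\mu\{x:\mathrm{Inf}_D(\mathrm{Lasso}(x[0,m)))=F\}$. By bounded convergence, $p_m\to\mu(\mathrm{Inf}_D=F)$.

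Condition on the lengths. For each $m$, the first $m$ runs with $L_i\ge m$ are independent with law $\mu$. Let $Z_m$ be the fraction of them in the event defining $p_m$. Hoeffding's inequality gives $P(|Z_m-p_m|>\delta)\le2e^{-2m\delta^2}$, so $Z_m-p_m\to0$ a.s. by Borel–Cantelli. Finally, $P_{B^n}(\mathrm{Inf}_D=F)=Z_{m(n)}$, and $m(n)\to\infty$ because the lengths are unbounded. There are only countably many pairs $(D,F)$. ∎

*Proof of Lemma 3:* The set $Y$ of steady strings is Borel. Adding or removing a finite prefix shifts all but finitely many occurrences by a constant, so by (2) it preserves steadiness. In particular $\theta^{-1}Y=Y$.

(a) Let $\nu$ be stationary and $u$ a nonempty string. By Birkhoff's theorem, $u$ has a limiting frequency $\lambda_u(x)$ for $\nu$-almost all $x$. The event $Z=\{\lambda_u=0\}$ is invariant, so

$$\nu(Z\cap u\Sigma^\omega)=\int_Z\lambda_u\,d\nu=0.$$

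By stationarity, on $Z$ the string $u$ a.s. occurs nowhere. Hence a.s. every factor of $x$ has positive frequency. Such an $x$ is recurrent, and the positions of each factor satisfy $t_{i+1}/t_i\to1$, which implies (4). So $\nu(Y)=1$. For an AMS source, invariance of $Y$ gives $\mu(Y)=\bar\mu(Y)=1$.

For the other cases we use the following.

*Claim: If $W_1,W_2,\ldots$ are i.i.d. nonempty finite strings with $E\,\psi(|W_1|)<\infty$, then $W_1W_2\cdots$ is a.s. steady.*

There are countably many finite tuples of strings. So a.s. every tuple of consecutive blocks that occurs has positive probability and, by the ergodic theorem, positive frequency. Any factor $u$ lies in such a tuple. It therefore occurs in $W_{j+1}\cdots W_{2j}$ for all large $j$, which proves recurrence.

Integrability and Borel–Cantelli give $\psi(|W_j|)/j\to0$ a.s. If the occurrence $t_i$ of $u$ starts in block $j$, then $j\le t_i+1$, and $j\to\infty$ with $i$. For large $i$, (2) gives

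$$\psi(t_{i+1})\le\psi(|W_1\cdots W_{2j}|)\le\lceil\log_2(2j)\rceil+\max_{r\le2j}\psi(|W_r|)=o(j).$$

This proves (4) and the claim.

(b) Given that the chain visits a state $q$ as in the statement, the label strings of its successive excursions from $q$ are i.i.d. The claim applies, and the finite prefix before the first visit is irrelevant. There are countably many such $q$.

(c) Let $T_h$ be the time needed to empty a one-symbol stack from head $h$. We first show that, for some $c,\gamma>0$,

$$P(t\le T_h<\infty)\le c\,t^{-\gamma}\qquad(t\ge1).\tag{5}$$

For $z\in[0,1]$, the value $\Phi_h(z)=\sum_tP(T_h=t)z^t$ is the termination probability when each step is replaced, with probability $1-z$, by a move into an endless loop. The termination probabilities of a pPDA, split by final control state, are the least nonnegative solution of a polynomial system whose coefficients are the move probabilities [16]. Thus $\Phi_h$ is semialgebraic by the Tarski–Seidenberg theorem. It is continuous on $[0,1]$, and a continuous semialgebraic function on a compact interval is Hölder continuous, by Łojasiewicz's inequality [23]. So

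$$(1-z^t)\,P(t\le T_h<\infty)\le\Phi_h(1)-\Phi_h(z)\le c'(1-z)^\gamma.$$

Taking $z=1-1/t$ proves (5). Since $\psi(t)=O(\log t)$,

$$C:=\max_hE\big[\psi(1+T_h);\,T_h<\infty\big]<\infty.$$

Call a time a *minimum* if the stack is never lower afterwards. Time 0 is a.s. a minimum. From each minimum the run reaches the next by a *segment* of one of two kinds:

- a single move that does not lower the stack;
- a move that raises the stack, followed by all moves up to the first return to the previous height.

Let $w(\beta)$ be the product of the move probabilities of a segment $\beta$, and put $e(h)=P(T_h=\infty)$. Consider consecutive segments $\beta_1,\ldots,\beta_i$ from the initial head, ending in head $h_i$. They are the first $i$ segments of the run exactly when the run starts with these moves and never afterwards falls below the height then reached. This has probability $w(\beta_1)\cdots w(\beta_i)e(h_i)$.

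Thus, given the past segments and the current head $h$, a segment $\beta$ from $h$ to $h'$ comes next with probability $w(\beta)e(h')/e(h)$. The heads at minima form a finite Markov chain on $\{h:e(h)>0\}$. The conditional expectation of $\psi(|\beta|)$ for the next segment is at most

$$C'=\psi(1)+C/\min\{e(h):e(h)>0\}.$$

The finite chain a.s. reaches a recurrent head $h$. The label strings $W_1,W_2,\ldots$ between its successive visits to $h$ are i.i.d. The number $K$ of segments in $W_1$ has finite mean. Number these segments from 1. The event $K\ge i$ is determined by the first $i-1$ of them, so (2) gives

$$E\,\psi(|W_1|)\le\sum_{i\ge1}E\big[\psi(|\beta_i|);\,K\ge i\big]\le C'\,E\,K<\infty.$$

The claim completes the proof. ∎

The proof of Lemma 4 needs two facts about the merged model.

*Lemma 5:* For any source, a.s. for all large $n$, we have $|\hat\mu(w)-\mu(w)|\le\varepsilon(w)$ simultaneously for all $w$ for which these terms are defined. For each fixed $w$, $\varepsilon(w)\to0$ a.s.

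*Proof:* Condition on the lengths. Each $N_k$ tends to infinity, which gives the second assertion. Call $(k,N)$ *bad* if the inequality fails for some $w\in\Sigma^k$ when computed from the first $N$ observations of length at least $k$. By Hoeffding's inequality this has probability at most

$$2|\Sigma|^ke^{-2k|\Sigma|-2\log_2N}\le2e^{-k}N^{-2}.$$

These bounds are summable, so a.s. only finitely many pairs are bad. For each bad pair, $N_k=N$ holds for only finitely many $n$. ∎

*Lemma 6:* If $\mu=P_M$ for a DLMC $M$, then *Merge* identifies $M$ and is consistent for $\mu$. For every other source, $|H^n|\to\infty$ a.s.

*Proof:* For nonempty strings of positive probability, write $u\equiv v$ if they end in the same symbol and $\mu(uw)\mu(v)=\mu(vw)\mu(u)$ for all $w$. If $u\equiv v$ and $\mu(u\sigma)>0$, then $u\sigma\equiv v\sigma$. So the classes form a deterministic LMC that generates $\mu$, in which $[u]$ moves to $[u\sigma]$ with probability $\mu(u\sigma)/\mu(u)$. If $\mu=P_M$ for a DLMC $M$, this chain is $M/{\sim}$. For any other source it is infinite.

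Under the bounds of Lemma 5, the left side of (3) differs from $|\mu(uw)\mu(v)-\mu(vw)\mu(u)|$ by at most the right side. Equivalent strings thus pass the test for large $n$. Fixed inequivalent strings eventually fail it, because either their last symbols differ or one fixed $w$ gives a nonzero difference while the right side tends to 0. Also, for each fixed $w$, a.s. $f(w)>0$ is eventually equivalent to $\mu(w)>0$.

Consider the *ideal run* of Algorithm 1, which uses $\equiv$ for compatibility and $\mu(w)>0$ for $f(w)>0$. Any fixed number of its iterations involves finitely many tests. The real run a.s. agrees with these iterations for all large $n$.

The red strings of the ideal run are pairwise inequivalent, and each creates at most $|\Sigma|$ blue strings. If the run halts, induction on length shows that every nonempty string of positive probability is equivalent to a red one. So with infinitely many classes it creates infinitely many red strings, and $|H^n|\to\infty$.

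With finitely many classes it halts with the structure of $M/{\sim}$, and eventually so does the real run. The estimates $\hat\mu(u\sigma)/\sum_{\sigma'}\hat\mu(u\sigma')$ converge to $\mu(u\sigma)/\mu(u)$. For fixed $D$, the product of $H^n$ with $D$ eventually has a fixed graph. The probability of $\mathrm{Inf}_D=F$ is that of reaching a bottom strongly connected component whose projection to $D$ is $F$. It is given by a nonsingular linear system [20, Ch. 10], so it is continuous in the positive transition probabilities. This proves consistency. ∎

*Proof of Lemma 4:* Suppose $\mu=P_M$ for a DLMC $M$. By Lemma 6, a.s. $k_n$ is eventually a constant $k$, and both $H^n$ and $B^n$ converge to $\mu$ in $d_k$. Hence $A^n=H^n$ for all large $n$, and Lemma 6 gives both conclusions.

Otherwise $k_n\to\infty$ a.s. Whichever model is selected, $d_{k_n}(A^n,B^n)\le1/k_n$. For fixed $k$ and large $n$ we get $d_k(A^n,\mu)\le1/k_n+d_k(B^n,\mu)\to0$. ∎

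*Proof of Theorem 1:* Parts 1 and 2 follow from Lemmas 2–4, since DLMC sources are steady by Lemma 3(b).

For part 3, the lassos and $B^n$ are found by direct string comparisons. *Merge* processes each observed prefix at most once. In (3), only those $w$ with $f(uw)+f(vw)>0$ need checking, and squaring gives a comparison of rationals. For fixed $\Sigma$ there are, up to renaming states, $2^{O(k_n\log(k_n+1))}=O(n)$ pairs $(D,F)$ in the definition of $d_{k_n}$. Each requires graph analysis and exact solution of rational linear systems of polynomial size. ∎

For the remaining proofs, note that for any learner and any $\varphi$, the function $\mu\mapsto E_\mu P_{A^n}(\varphi)$ is continuous. Given the lengths, it is a polynomial in finitely many $\mu(w)$ with values in $[0,1]$. Averaging over the lengths preserves continuity by bounded convergence.

*Proof of Theorem 2:* Let $\Delta$ be the set of nonnegative sequences $p=(p_1,p_2,\ldots)$ with $\|p\|:=\sum_ip_i\le1$. It is compact and metrizable under coordinatewise convergence.

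The source $\mu_p$ emits independent blocks. A block is $ba^{i-1}$ with probability $p_i$, and is the final infinite block $ba^\omega$ with probability $1-\|p\|$. Each $\mu_p(w)$ is a polynomial in finitely many $p_i$, so $p\mapsto\mu_p$ is continuous. The source is generated by the deterministic LMC that counts the $a$'s since the last $b$. From a reachable state $i$, this chain returns to 0 with probability $p_{i+1}/(1-p_1-\cdots-p_i)$ and otherwise moves to $i+1$.

(1) Put $g_n(p)=E_{\mu_p}P_{A^n}(\Box\Diamond b)$. The finitely supported $p$ with $\|p\|<1$ are dense in $\Delta$. For these, all sufficiently large counter values collapse to one $a$-loop, so $\mu_p$ is a DLMC source with $\mu_p(\Box\Diamond b)=0$. Hence $g_n(p)\to0$ for these $p$. It follows that each closed set

$$\Delta_N=\{p:g_n(p)\ge1/2\text{ for all }n\ge N\}$$

is nowhere dense. The set

$$Z=\Big\{p:\|p\|=1,\ \sum_iip_i=\infty\Big\}=\bigcap_{j\ge1}\Big\{p:\|p\|>1-\tfrac1j,\ \sum_iip_i>j\Big\}$$

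is a countable intersection of open sets. It is dense, since the missing mass of a finitely supported $p$ with $\|p\|<1$ can be spread over arbitrarily late coordinates with infinite mean. By Baire's theorem some $p\in Z$ lies in no $\Delta_N$. Its counting chain is irreducible and null recurrent, and satisfies $\Box\Diamond b$ a.s.

(2) Let $\Delta'=\{p:\|p\|\le1/2\}$, which is compact. For $p\in\Delta'$ the run a.s. ends in $a^\omega$, so $\mu_p$ is AMS. Also $\mu_p(\bigcirc\Diamond b)=\|p\|$. Now put $g_n(p)=E_{\mu_p}P_{A^n}(\bigcirc\Diamond b)$.

If the assertion fails, then for each $p\in\Delta'$ we have $\big|g_n(p)-\|p\|\big|\le r_n$ for all large $n$. The closed sets

$$\{p\in\Delta':|g_n(p)-g_{n'}(p)|\le r_n+r_{n'}\text{ for all }n,n'\ge N\}$$

then cover $\Delta'$. By Baire's theorem one of them contains a nonempty relatively open set $O$. On $O$, the $g_n$ converge uniformly to $\|p\|$, so $\|p\|$ is continuous there. But $O$ contains a point $p$ with $\|p\|<1/2$. Adding $1/2-\|p\|$ to its $i$th coordinate gives points of mass $1/2$ that converge to $p$ as $i\to\infty$. This is a contradiction. ∎

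*Proof of Theorem 3:* Clearly 3 implies 1. If 1 holds, the continuous functions $E_\mu P_{A^n}(\varphi)$ converge to $\mu(\varphi)$ on $\mathcal C$, which gives 2.

Assume 2. Enumerate all pairs $(\varphi_c,r_c)$, $c\ge1$, of an ω-regular property and a positive integer. Let continuous functions $g_{c,i}(\nu)$ converge to $\nu(\varphi_c)$ on $\mathcal C$ as $i\to\infty$. For each $c$, the sets

$$\mathcal C_{c,j}=\{\nu\in\mathcal C:|g_{c,i}(\nu)-g_{c,j}(\nu)|\le1/r_c\text{ for all }i\ge j\}$$

are closed in $\mathcal C$ and cover it.

Given $S[n]$, let $U_n$ consist of the $\nu\in\mathcal C$ with $|\nu(w)-\hat\mu(w)|\le\varepsilon(w)$ wherever defined. If $U_n\ne\emptyset$, choose $j_1,\ldots,j_n$ in turn, each as small as possible subject to

$$U_n\cap\mathcal C_{1,j_1}\cap\cdots\cap\mathcal C_{c,j_c}\ne\emptyset,$$

and choose $\nu_n$ in the last intersection. Otherwise let $\nu_n$ be any source. There are countably many samples, so these choices are measurable.

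Let the true source be $\mu\in\mathcal C$. By Lemma 5, a.s. $\mu\in U_n$ for all large $n$, and $\nu_n\to\mu$. Let $j_c^*$ be least with $\mu\in\mathcal C_{c,j_c^*}$. By induction on $c$, eventually $j_c=j_c^*$. Indeed, once the earlier indices have settled, $\mu$ witnesses $j_c\le j_c^*$. A smaller value $j$ cannot recur infinitely often, because $\mathcal C_{c,j}$ is closed in $\mathcal C$ and $\nu_n\to\mu$.

Thus $\nu_n$ and $\mu$ eventually both lie in $\mathcal C_{c,j_c^*}$. Continuity of $g_{c,j_c^*}$ gives $\limsup_n|\nu_n(\varphi_c)-\mu(\varphi_c)|\le2/r_c$. So $\nu_n(\varphi)\to\mu(\varphi)$ for every ω-regular $\varphi$.

Partition $\sigma_0\Sigma^\omega$ by the values of $\mathrm{Inf}_D$ for all $D$ with at most $n$ states. Each of the finitely many nonempty cells is ω-regular, so it contains an ultimately periodic string. Move the $\nu_n$-mass of each cell to one such string. By Section III the result is generated by a DLMC $B^n$, and $d_n(B^n,\nu_n)=0$. These models are consistent on $\mathcal C$, and Lemma 4 gives 3. ∎
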